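# Inferring a Degree-Three Graph from a Random Walk: Minimum Consistent Inference Can Take Doubly Exponentially Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long a walk must be before the smallest degree-bounded, edge-colored graph consistent with it is the graph actually being walked. By the results of Aslam and Rivest, an irreducible $m$-vertex chain is recovered among chains after $O(m^2)$ random steps in expectation. For simple undirected graphs of degree-bound 3, we show that the worst case is $2^{2^{\Theta(m)}}$ steps, counting only graphs that the method does eventually recover. The lower bound is unconditional and uses a fixed set of colors. Throughout this period, the inferred graph has little more than half the correct number of vertices. In contrast, when $m$ is known, the best possible method needs $2^{\Theta(m)}$ steps in the worst case. We also show that deciding whether minimum consistent inference ever recovers a given graph is PSPACE-complete.

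## 1 Introduction

Suppose that a walker moves on an unknown undirected, edge-colored graph $G$, and that we see only the colors of the edges it traverses. Aslam and Rivest [1] proposed reconstructing $G$ by *minimum consistent inference*: report the smallest graph of a given degree-bound that could have produced the colors seen so far.

We ask when this answer becomes correct. If $G$ is a triangle colored `a`, `b`, `c`, it is correct once all three colors have appeared. If $G$ is the chain `abc`, it is never correct, because the triangle has fewer vertices and explains every walk. We call $G$ *identifiable* if the answer is eventually $G$ and nothing else.

Among chains, convergence is fast. The shortest chain consistent with a walk is, up to reversal, its normal form under three rewrite rules [1]. An irreducible chain is therefore recovered as soon as the walker has visited both ends.

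In this paper we show how completely this fails at degree-bound 3. The table gives worst-case walk lengths for identifiable graphs with $m$ vertices. The lower bounds hold for infinitely many $m$, use a fixed set of colors, and allow unlimited computation.

| | Well-chosen walk | Random walk |
|---|---|---|
| Chains, inferred among chains [1] | $m-1$ | $O(m^2)$ |
| Degree 3, minimum consistent inference | $2^{\Omega(m)}$ to $2^{O(m\log m)}$ | $2^{2^{\Theta(m)}}$ |
| Degree 3, best method given $m$ | | $2^{\Theta(m)}$ |

Thus no method recovers all identifiable degree-3 graphs from random walks of polynomial length, and minimum consistent inference is exponentially worse than the best method.

Earlier work on this problem concerns the cost of computing the answer. Raghavan [11] gave an $O(n\log n)$ algorithm for walks of length $n$ at degree-bound 2, and proved NP-completeness for every larger degree-bound. Narisada et al. [9] reduced the first bound to $O(n)$. Maruyama and Miyano [7] proved NP-completeness for trees of degree-bound 3. Our obstacle is different, and would remain if P were equal to NP.

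Rudich [12] and Nguyen [10] study reconstruction in the limit, for Markov chains and for randomly vertex-colored graphs respectively. Sharan et al. [13] prove sample lower bounds for hidden Markov models on graphs of polynomially large degree. We know of no earlier bounds on the convergence time of minimum consistent inference at degree 3.

The closest results concern directed nondeterministic automata. Their shortest rejected strings can be exponentially long [4, 8], and they lack polynomial characteristic samples [3]. We borrow Meyer and Stockmeyer's automaton for invalid computations [8]. Our graphs, however, are undirected (see [5] for automata of this kind), and there are no negative examples. A competing graph may produce any additional strings it likes. Our main task is to prove that a graph is the unique minimum when only the degree-bound restrains its competitors.

Section 2 gives the idea of the construction, and Section 3 gives definitions. Section 4 bounds the convergence time and proves PSPACE-completeness. Section 5 treats arbitrary methods. Section 6 proves the two identifiability lemmas on which the lower bounds rest.

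## 2 Intuition

Our graph consists of two parts, $G_0$ and $U$, which share one vertex. A walk in $U$ spells a string by crossing certain paths. The part $G_0$ can imitate the walk unless that string contains the entire computation of a binary counter. This computation is exponentially long, so a random walk needs doubly exponential time to spell it. Until then, $U$ appears to be unnecessary.

Why is $U$ necessary in the end? A small change to $G_0$ might conceivably handle the exceptional strings more cheaply. To rule this out, suppose that some string leaves no doubt about the walker's position in a competing graph. If three different colors can come next, they use up all three edges at that vertex, so the position after the next step is also certain. Certainty spreads in this way until the competitor is seen to contain all of $G_0$. Since $G_0$ has room for only one more edge, the competitor must then build $U$ separately.

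A counting argument supplies the first such string. A small graph of degree 3 has too few walks to produce every required string twice.

## 3 Preliminaries

All graphs are finite, simple, undirected and edge-colored, with degrees at most 3. We write $|G|$ for the number of vertices. Graphs are compared by number of vertices, with ties broken by number of edges. Homomorphisms preserve colors.

A *run* of a string $y$ in $G$ is a walk, from any vertex, whose sequence of colors (its *output*) is $y$. Let $L(G)$ be the set of strings with a run in $G$. We say that $G$ is *consistent* with these strings. Every run in a smallest consistent graph uses every edge, so requiring this, as [1] does, changes nothing. A *random walk* starts at an arbitrary vertex and chooses each step uniformly among the incident edges.

**Definition 1** *A connected graph $G$ is* identifiable *if, up to isomorphism, it is the unique smallest graph $H$ with $L(G)\subseteq L(H)$.*

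If $G$ is not identifiable, no walk has $G$ as its unique smallest consistent graph. Theorem 2 gives the converse.

**Definition 2** *A vertex is* tight *if it has three edges of three different colors.*

We use two building blocks, all of whose vertices are tight.

A *bulb* of size $2k+1$, where $k\ge2$, is a cycle $v_0v_1\cdots v_{2k}$ with chords $v_gv_{g+k}$ for $1\le g\le k$. The path from $v_0$ to $v_{2k}$ is colored alternately $\alpha,\beta$, the chords are colored $\gamma$, and $v_{2k}v_0$ is colored $\delta$. One further edge, the *stalk*, joins $v_0$ to a vertex outside the bulb, its *foot*. The colors $\alpha,\beta,\gamma,\delta$ are used only inside bulbs.

A *rail* is a path of tight vertices colored alternately $\lambda_0,\lambda_1$. These colors are used only on rails. Each end of a rail is the foot of a bulb whose stalk color occurs nowhere else in the graph.

## 4 Convergence of Minimum Consistent Inference

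### 4.1 The Automaton

Fix a deterministic Turing machine $M$ confined to $n\ge3$ cells, including two end markers, and fix its input. Write its successive configurations as one sequence $z_1z_2\cdots$ over an alphabet $\Lambda$, repeating a halting configuration forever. In the usual encoding,
$$z_{t+n}=f(z_{t-1},z_t,z_{t+1})\qquad(t\ge2),$$
where $\Lambda$ and $f$ depend only on $M$.

Call a string *valid* if it is a prefix of this sequence, is longer than $n$, and ends with a letter recording the accepting state. Let $\tau$ be the running time of $M$ if it accepts, and let $\tau=\infty$ otherwise. Valid strings exist exactly when $\tau<\infty$, and they have length at least $\tau$.

Following [8], we accept the invalid strings with a nondeterministic automaton $A$. It is a disjoint union of parts for four faults.

1. *The length is at most $n$.* One state handles the empty string. For the others, use chains $X_0\to\cdots\to X_n$ and $Y_n\to\cdots\to Y_0$, with $X_0$ initial and $Y_0$ final. Add $X_g\to Y_{g'}$ when $g'\in\{g,g+1\}$ and $g+g'+1\le n$. All these transitions read any letter.
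2. *The first $n+1$ letters are wrong.* One chain follows the correct letters. A mismatch moves to a parallel chain, which ends in a looping final state.
3. *The recurrence fails.* From a looping initial state, read three letters and carry their $f$-value along a chain of $n-2$ transitions. Enter a looping final state if the next letter differs from that value.
4. *The last letter is not accepting.* Two states suffice.

Add a new initial state $P$ and a new final state $Q$, with transitions $P\to P$, $Q\to Q$ and $Q\to P$ on every letter of $\Lambda$. Then add a transition on a new letter $\#$ from every final state to every initial state. Call the result $\Gamma$. It has $O(n)$ states. At most $2^h$ transitions enter or leave any state, where $h\ge1$ depends only on $M$.

A *signed string* consists of letters $a\in\Lambda\cup\{\#\}$ and their inverses $\bar a$. The automaton reads $\bar a$ by following an $a$-transition backward. The inverse of a signed string is obtained by reversing it and changing every sign.

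**Lemma 1** *If $z$ is valid, no path in $\Gamma$ reads $\#z\#$. A signed string that contains neither such a substring nor the inverse of one is read by a path that starts and ends in $\{P,Q\}$.*

**Proof:** A path reading $\#z\#$ reads $z$ from an initial state to a final state. It cannot do so from $P$, which no letter of $\Lambda$ leaves, or within $A$, which rejects $z$.

For the second claim, cut the string at each $\#$ and $\bar\#$. Each of these letters requires an initial state on one side and a final state on the other, and any such pair will do. We may therefore treat the pieces independently.

The first piece, the last piece, and any piece with the same requirement at both ends can be read by staying at $P$ or at $Q$. Any other piece, after inversion if necessary, lies between two letters $\#$ and must lead from an initial state to a final state. If it contains an inverse letter, use that letter to pass from $P$ to $Q$. Otherwise it is an invalid string over $\Lambda$, and $A$ accepts it. ∎

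### 4.2 The Graph

**The graph $U$.** Let $q=|\Lambda|+1$. Begin with a path
$$j,\ s_1,\ s_2,\ s_3,\ t_0,\ t_1,\ \ldots,\ t_{2q}.$$
For the $g$th letter $a$ of $\Lambda\cup\{\#\}$, add a path
$$t_{2g-1},\ x^a_0,\ x^a_1,\ \ldots,\ x^a_{4h},\ t_{2g}.$$
Its part from $x^a_0$ to $x^a_{4h}$ is the *link* of $a$, and the two ends of the link are *ports*.

The graph so far is the *core*. Give each core edge its own color, and let $e$ be the color of $js_1$. Complete $U$ by attaching two bulbs with new, distinct stalk colors. One has foot $s_2$ and a size $N$ chosen below. The other has foot $t_{2q}$ and a fixed size larger than the core.

The *stem* of $U$ consists of $j,s_1,s_2,s_3$ and the bulb at $s_2$. The *tile* consists of $t_0,\ldots,t_{2q}$, the ports, and the bulb at $t_{2q}$.

**The graph $D$.** We assemble $D$ from copies of parts of $U$, keeping their colors.

- Take one stem, and one tile for each state of $\Gamma$. Join $s_3$ to $t_0$ in the tiles of $P$ and $Q$.
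- For each transition from $S$ to $S'$ on $a$, run a copy of the link of $a$ from $x^a_0$ in tile $S$ to $x^a_{4h}$ in tile $S'$.
- At each port that received no link, attach a *stub*: a copy of its link without the far end.
- At each port, number the attached links with distinct $h$-bit strings. For $1\le g<h$, merge the first $2g$ edges of links whose numbers agree in the first $g$ bits.

The last step turns the half-links at each port into a binary tree, so all degrees are at most 3. A link vertex of degree 3 is called a *fork*. Forks occur only at even positions. Sending each copy to its original is a homomorphism from $D$ to $U$.

**The graphs $G_0$ and $G$.** Add pendant edges, called *spokes*, to the vertices of $D$ until $j$ has degree 2 and all the others have degree 3. The first spoke at a vertex has a new color $\sigma_1$, and the second, if any, has a new color $\sigma_2$. String the free ends of the spokes into one rail, with a bulb of size $R$ at each end. This is $G_0$. Every vertex of $G_0$ except $j$ has degree 3.

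Finally, obtain $G$ by gluing $U$ to $G_0$ at $j$.

**Sizes.** Fix $0<\varepsilon<1$. We have $m=|G|=2N+2R+C$, where $C=\Theta(n)$ does not depend on $N$ or $R$. Choose $R$ odd with $C/2<R\le C$, and let $N$ be the least odd integer that is at least $C/\varepsilon$. Then $m=O(n/\varepsilon)$, and
$$m<2(N+2R),\qquad |G_0|\le m-N\le\frac m2+\frac{3C}2\le\Big(\frac12+\varepsilon\Big)m. \tag{1}$$

A *crossing* is a subwalk in $U$ that goes from one end of a link to the other, visiting only interior vertices of that link in between. It spells $a$ if it goes from $x^a_0$ to $x^a_{4h}$, and $\bar a$ otherwise.

**Lemma 2** *If a walk of $G$ does not make $\tau$ successive crossings of the same sign, its output is in $L(G_0)$.*

**Proof:** Extend the walk so that it starts and ends in $G_0$. This can be done by adding at most one crossing at each end. The crossings now spell a signed string with no $\tau+2$ successive letters of the same sign. The second part of Lemma 1 therefore applies to each of its substrings.

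Keep the parts of the walk that lie in $G_0$, and copy the parts in the stem of $U$ to the stem of $D$. Each remaining part leaves $s_3$ for $t_0$ and ends on its first return to $s_3$. By Lemma 1, its crossings are read by a path in $\Gamma$ with both ends in $\{P,Q\}$. Follow the tiles of this path in $D$, copying each crossing to the link of the corresponding transition.

Apart from crossings, this part of the walk leaves the tile only for trips into a link that return to their starting port without reaching the far end. Such a trip can be copied to any link or stub at that port. ∎

**Lemma 3** *If $M$ accepts, then $G$ is identifiable.*

The proof is in Section 6.2.

### 4.3 The Convergence Time

**Theorem 1** *There is a finite set of colors with the following property. For every $\varepsilon>0$ there are $c>0$ and infinitely many identifiable graphs $G$ in these colors, each having a subgraph $G_0$ with at most $(\frac12+\varepsilon)m$ vertices, where $m=|G|$, such that:*

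*(a) $G_0$ is consistent with every walk of $G$ of length at most $2^{cm}$;*

*(b) from any starting vertex, with probability at least $1-2^{-2^{cm}}$, $G_0$ is consistent with the first $2^{2^{cm}}$ steps of a random walk of $G$.*

**Proof:** Let $M$ count through all binary strings of length $n-2$ and then accept, so that $2^{n-2}\le\tau<\infty$. The colors depend only on $M$. Lemma 3 and (1) give identifiability and the size bound. Choose $c$ so that $cm\le n/2$ for all $n$. For large $n$, (a) follows from Lemma 2.

All link vertices of $U$ have degree 2. After any crossing, a random walk therefore retraces the link immediately with probability $2^{-4h}$, making a crossing of the opposite sign. So the probability of $\tau$ successive crossings of the same sign within $T$ steps is at most
$$T\,(1-2^{-4h})^{\tau-1}.$$
Since $h$ is constant, this is at most $2^{-2^{cm}}$ when $T\le2^{2^{cm}}$ and $n$ is large. Lemma 2 now gives (b). ∎

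**Theorem 2** *Let $G$ be identifiable, with $m$ vertices and any number of colors. Then $G$ becomes, and remains, the unique smallest graph consistent with a random walk after $2^{2^{O(m)}}$ steps in expectation. Some walk achieves this in $2^{O(m\log m)}$ steps.*

**Proof:** It suffices to make every *competitor* inconsistent, where a competitor is a graph that uses only colors of $G$, is no larger than $G$, and is not isomorphic to $G$. There are $2^{O(m\log m)}$ competitors.

For each competitor $H$, take a shortest string in $L(G)\setminus L(H)$ and a run of it in $G$. After each prefix, record the position in $G$ and the set of possible positions in $H$. By minimality no record repeats, so the length is at most $m2^m$. Hence from every vertex of $G$, some walk of length at most $\ell=m+m2^m$ refutes $H$.

Concatenating such walks proves the second claim. A random walk refutes $H$ with conditional probability at least $3^{-\ell}$ in each block of $\ell$ steps, and thus in expected time at most $\ell3^\ell$. Summing over the competitors proves the first claim. ∎

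**Theorem 3** *Deciding whether a graph is identifiable is PSPACE-complete, even for a suitable fixed set of colors.*

**Proof:** In polynomial space we can enumerate the competitors $H$ and test $L(G)\subseteq L(H)$, which is an inclusion of nondeterministic automata.

For hardness, let $M$ be a linear-space machine with a PSPACE-complete language, and let $\varepsilon=1/4$. The graph $G$ can be built from the input in polynomial time. If $M$ accepts, $G$ is identifiable by Lemma 3. Otherwise $L(G)=L(G_0)$ by Lemma 2, and $G_0$ is smaller than $G$. ∎

A chain that can be shortened has a short certificate of this fact, namely an applicable rewrite rule [1]. Unless NP = PSPACE, no system of rules whose applications can be checked in polynomial time has exactly the identifiable degree-3 graphs as its irreducible objects.

## 5 Inference from Frequencies

Minimum consistent inference ignores how often a string occurs. We now show that using this information saves one exponential, and no more.

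The *ladder* $F$ has two identically colored rails $u_1\cdots u_n$ and $v_1\cdots v_n$, where $n\ge4$. For each $g$, a new vertex $w_g$ is joined to $u_g$ and $v_g$ by edges colored $\sigma_1$. The four bulbs have the same odd size $R$, with $3n/2<R\le3n$. The *twisted ladder* $F'$ is obtained by exchanging the bulbs at $u_n$ and $v_n$, together with their stalks. The two graphs are not isomorphic, since their rails pair up the four stalk colors differently.

**Lemma 4** *Both ladders are identifiable.*

The proof is in Section 6.3.

**Theorem 4** *There is a procedure that, given $m$, recovers any identifiable $m$-vertex graph with probability at least $0.9$ from $2^{O(m)}$ steps of a random walk. For infinitely many $m$, every such procedure needs $2^{\Omega(m)}$ steps, even with eleven colors.*

**Proof (upper bound):** For connected $H$, let $p_H(y)$ be the probability that a stationary random walk begins with output $y$. We use a classical dimension argument (compare [2]). We can write $p_H(y)=\pi_H K_{H,y}\mathbf 1$, where $\pi_H$ is the stationary distribution and $K_{H,y}$ is a product of one matrix for each letter of $y$. If $|G|,|H|\le m$, the span of the vectors $(\pi_GK_{G,y},-\pi_HK_{H,y})$ with $|y|\le\ell$ stops growing by $\ell=2m$.

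Thus, if $p_G$ and $p_H$ agree on strings of length $2m$, they agree everywhere, and $L(G)=L(H)$. Otherwise they differ on some such string by at least $\eta=(3m)^{-2}6^{-2m}$, because $2|E(H)|6^{2m}p_H(y)$ is an integer, and likewise for $G$.

Read blocks of length $2m$, each preceded by a gap whose length is an independent $\mathrm{Binomial}(b,\frac12)$ variable. A gap amounts to $b$ steps of the lazy walk, which mixes in polynomial time. So for some $b$ polynomial in $m$, each block starts within total variation distance $\eta/8$ of stationarity, whatever the past.

Apply Azuma's inequality to each of the at most $m3^{2m}$ possible blocks. With probability at least $0.9$, the frequencies in $O(m/\eta^2)$ blocks are all within $\eta/3$ of $p_G$. Output a smallest connected $H$ with $|H|\le m$ for which $p_H$ is within $\eta/3$ of these frequencies. The graph $G$ qualifies, and every graph that qualifies has the same language as $G$. Hence the output is $G$. ∎

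**Proof (lower bound):** Start at $w_1$, and cut a walk of $F$ of length $T$ into pieces at its visits to the vertices $w_g$. Call the walk *bad* if one piece enters the bulbs at both ends of a rail. This requires $n-1$ consecutive steps along the rail, so it has probability at most $T(2/3)^{n-1}$.

In any other walk, exchange each $u_g$ with $v_g$ throughout those pieces that enter the bulb at $u_n$ or $v_n$. The result is a walk of $F'$ with the same output and the same probability, and this map is injective. The two output distributions are therefore within total variation distance $T(2/3)^{n-1}$.

By Lemma 4, the procedure must succeed on both ladders. This requires $T\ge0.8\,(3/2)^{n-1}$, while $m\le15n$. ∎

## 6 Rigidity Results

### 6.1 Pinning

In Definition 3 and the next two lemmas, $G$ and $H$ are any graphs with $L(G)\subseteq L(H)$.

**Definition 3** *A string $y$* pins *a vertex $v$ of $G$ to a vertex $\hat v$ of $H$ if some run of $y$ in $G$ ends at $v$ and every run of $y$ in $H$ ends at $\hat v$.*

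Such strings are the synchronizing words of symbolic dynamics [6].

**Lemma 5** *(a) If $u,v$ are pinned to $\hat u,\hat v$, then the output of any walk from $u$ to $v$ has a run from $\hat u$ to $\hat v$. In particular, $\hat v$ depends only on $v$, and $v\mapsto\hat v$ is a homomorphism on the pinned vertices.*

*(b) Every neighbor of a pinned tight vertex is pinned.*

**Proof:** (a) Let $y,y'$ pin $u,v$, and let $x$ be the output. Writing $R$ for reversal here, $yx(y')^R$ lies in $L(G)$. Any run of it in $H$ is at $\hat u$ just before $x$ and at $\hat v$ just after.

(b) Let $y$ pin a tight vertex $v$. For each of the three colors $a$ at $v$ we have $ya\in L(H)$. So $\hat v$ has exactly one edge of each of these colors, and $ya$ pins the corresponding neighbor. ∎

The next lemma produces a first pinned vertex by a form of Kraft's inequality.

**Lemma 6** *Let $B_1,\ldots,B_p$ be bulbs of $G$ with distinct stalk colors, and let $I\subseteq\{1,\ldots,p\}$. If*
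$$|H|<\sum_{i=1}^p|B_i|+\sum_{i\in I}|B_i|,$$
*then the foot of some $B_i$ with $i\in I$ is pinned.*

**Proof:** Let $W_i$ be the set of outputs of walks that start in $B_i$ and stop on first traversing its stalk. Different such walks have different outputs, as we see by reading them backward through tight vertices. A random walk from any vertex of $B_i$ traverses the stalk with probability 1. Hence
$$\sum_{y\in W_i}3^{-|y|}=|B_i|.$$

The sets $W_i$ are disjoint and their union $W$ is prefix-free, because a stalk color occurs only as the last letter. Let $r(y)\ge1$ be the number of runs of $y$ in $H$. From a fixed vertex of $H$, repeatedly take each incident edge with probability $1/3$, halting with any probability that remains. The events that the output begins with $y$, for $y\in W$, are disjoint. Summing over starting vertices gives
$$\sum_{y\in W}r(y)\,3^{-|y|}\le|H|.$$
By hypothesis, we cannot have $r(y)\ge2$ throughout $\bigcup_{i\in I}W_i$. A string with only one run pins the foot at which it ends. ∎

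Two more lemmas will show that a homomorphism $\varphi:G\to H$ is injective. Call a vertex *solitary* if no other vertex has the same image. Call $\varphi$ *locally injective* if the neighbors of each vertex have distinct images.

**Lemma 7** *Distinct rail vertices have distinct images.*

**Proof:** Two tight vertices with the same image have the same three colors, and their neighbors along each color again have the same image. Suppose that $u$ and $v$ are rail vertices with the same image. Follow the rail from $u$ to an end, and follow the same colors from $v$. The two rail vertices reached have the same stalk color, so they coincide. Retracing the colors gives $u=v$. ∎

**Lemma 8** *Let $G$ be connected and $\varphi$ locally injective. If $G$ has a vertex of degree less than 3, and all such vertices are solitary, then $\varphi$ is injective.*

**Proof:** We show that every neighbor $u$ of a solitary vertex $x$ is solitary. Suppose that $\varphi(v)=\varphi(u)$ with $v\ne u$. Then $v$ has degree 3, so its neighbors map onto all the neighbors of $\varphi(v)$. One of them maps to $\varphi(x)$, and must be $x$. Thus $u$ and $v$ are neighbors of $x$ with the same image, a contradiction. ∎

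### 6.2 $G$ Is Identifiable

Let $G$ be the graph of Section 4.2, and assume that $M$ accepts. Suppose that $L(G)\subseteq L(H)$ and $|H|\le m$. We show that $H$ contains a copy of $G$, which proves Lemma 3.

**Claim 1** *Pinning embeds $G_0$ in $H$.*

**Proof:** The only vertices of $G_0$ that are not tight are $j$, $s_3$ and the forks. Each has a tight neighbor. The tight vertices induce a connected subgraph: vertices with spokes are adjacent to the rail, $s_2$ is reached through $s_1$, each path $t_1\cdots t_{2q}$ through its $t_0$, and each bulb through its foot.

Apply Lemma 6 to $G_0$, using the bulb at $s_2$ and the two rail bulbs, all three indexed by $I$. By (1), one of their feet is pinned. Lemma 5 then pins every vertex and gives a homomorphism $\varphi:G_0\to H$.

Two edges of the same color meet only at $s_3$ or at a fork. Their other ends are distinct tight vertices, each with a spoke colored $\sigma_1$. If these had the same image, so would two rail vertices, contrary to Lemma 7. Hence $\varphi$ is locally injective.

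Suppose that $v\ne j$ and $\varphi(v)=\varphi(j)$. The three edges at $v$ map onto all the edges at $\varphi(j)$, so one of them has color $e$. Then $v=s_1$, and the edge $js_1$ maps to a loop, which is impossible. So $j$ is solitary, and Lemma 8 applies. ∎

Identify $G_0$ with its image, and let $H'$ be the subgraph induced by the other vertices of $H$. Then $|H'|\le|U-j|$. By the degree-bound, $H$ has at most one additional edge touching $G_0$, and such an edge joins $j$ to $H'$.

**Claim 2** *An edge colored $e$ joins $j$ to a vertex $s'$ of $H'$. The output of every walk of $U-j$ from $s_1$ has a run in $H'$ from $s'$.*

**Proof:** Let $z$ be valid. Consider the walk in $U$ that goes straight across the links spelling $\#z\#$, taking shortest paths in the tile between them. Let $\kappa$ be its output. Since core edges have distinct colors, this is the only run of $\kappa$ in $U$.

A run of $\kappa$ in $G_0$ would lie in $D$ and project to this walk. Each crossing would follow the link of a single transition, since half-links form trees rooted at ports and the middle vertex belongs to only one link. Between crossings, the run would stay in one tile. It would thus give a path in $\Gamma$ reading $\#z\#$. By Lemma 1, $\kappa\notin L(G_0)$.

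Now take any walk of $U-j$ from $s_1$, and extend it within $U-j$ until its output $x$ contains $\kappa$. If $y$ pins $j$, then $yex\in L(G)$, so $ex$ has a run in $H$ from $j$.

Suppose that the first step of this run entered $D$. The run could never return to $j$, because $x$ contains neither $e$ nor $\sigma_1$. It would therefore stay in $G_0$ while reading $\kappa$, which is impossible. So its first step takes the additional edge, which must have color $e$. The run then stays in $H'$, again because $x$ does not contain $e$. ∎

**Claim 3** *There is an embedding of $U$ in $H$ that fixes $j$ and maps $U-j$ into $H'$.*

**Proof:** Since $U-j$ is connected, Claim 2 gives $L(U-j)\subseteq L(H')$. Each of the two bulbs of $U-j$ is larger than the core. We may therefore apply Lemma 6 to both bulbs with $I$ indexing either one. So $s_2$ and $t_{2q}$ are both pinned in $H'$.

Lemma 5(b) now pins every vertex of $U-j$ except possibly the interior vertices of links. Map each link along a run supplied by Lemma 5(a). This gives a homomorphism $\psi:U-j\to H'$. If $y$ pins $s_1$, then its reverse has a run from $s'$ by Claim 2, so $\psi(s_1)=s'$. We can thus extend $\psi$ to $U$ by setting $\psi(j)=j$.

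No two edges of the same color meet in $U$, so $\psi$ is locally injective. The vertex $j$ is solitary, being the only one mapped outside $H'$. Any other vertex $v$ of degree less than 3 has two colors that occur on no other edge of $U$. It cannot share its image with a neighbor, since $H$ has no loops. Nor can it share its image with a non-neighbor in $U-j$, since that image would have at least four colors. Lemma 8 now applies. ∎

Claims 1 and 3 together embed $G$ in $H$. ∎

### 6.3 The Ladders Are Identifiable

The argument is the same for $F$ and $F'$. Suppose that $L(F)\subseteq L(H)$ and $|H|\le|F|=4R+3n<6R$. Apply Lemma 6 to all four bulbs, with $I$ indexing the two bulbs of either rail. This pins a vertex on each rail. Lemma 5 then pins every vertex and gives a homomorphism from $F$ to $H$.

By Lemma 7, this homomorphism is injective on the rail vertices, and hence locally injective. The image of $w_g$ has two edges of the same color, so it is not the image of a tight vertex. Two vertices $w_g$ with the same image would give that image four neighbors. So every $w_g$ is solitary, and Lemma 8 shows that $H$ contains a copy of $F$. ∎

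## 7 Conclusion

At degree-bound 3, minimum consistent inference needs a doubly exponential random walk in the worst case, while a singly exponential walk is necessary and sufficient for the best method given $m$. Neither the fast convergence nor (unless NP = PSPACE) the efficient rewriting available for chains extends to this degree.

We have not tried to minimize the number of colors. At least four are needed, since a properly 3-edge-colored $K_4$ is consistent with every string over three colors. We leave open whether four suffice, whether the fraction $\frac12+\varepsilon$ in Theorem 1 can be replaced by $\varepsilon$, and where between $2^{\Omega(m)}$ and $2^{O(m\log m)}$ the worst case for well-chosen walks lies.

## References

[1] J. A. Aslam and R. L. Rivest. Inferring graphs from walks. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, 1990.

[2] D. Blackwell and L. Koopmans. On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics*, 28, 1957.

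[3] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27, 1997.

[4] J.-Y. Kao, N. Rampersad, and J. Shallit. On NFAs where all states are final, initial, or both. *Theoretical Computer Science*, 410, 2009.

[5] M. Kutrib, A. Malcher, and C. Schneider. Finite automata with undirected state graphs. In *Descriptional Complexity of Formal Systems*, LNCS 10952, 2018.

[6] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[7] O. Maruyama and S. Miyano. Graph inference from a walk for trees of bounded degree 3 is NP-complete. In *Mathematical Foundations of Computer Science*, 1995.

[8] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In *Proceedings of the 13th Annual Symposium on Switching and Automata Theory*, 1972.

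[9] S. Narisada, D. Hendrian, R. Yoshinaka, and A. Shinohara. Linear-time online algorithm inferring the shortest path from a walk. arXiv:1806.09806, 2018.

[10] T.-M. Nguyen. Graph reconstruction from the colours observed along a random walk. arXiv:2612.09407, 2026.

[11] V. Raghavan. Bounded degree graph inference from walks. *Journal of Computer and System Sciences*, 49, 1994.

[12] S. Rudich. Inferring the structure of a Markov chain from its output. In *Proceedings of the 26th Annual Symposium on Foundations of Computer Science*, 1985.

[13] V. Sharan, S. Kakade, P. Liang, and G. Valiant. Learning overcomplete HMMs. arXiv:1711.02309, 2017.
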